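# Mistakes are drift: a short proof of near Bayes-optimality for Monte-Carlo tree search

Claude

*Autonomous unpublished manuscript*

## Abstract

Asmuth and Littman state that their algorithm **BFS3** acts nearly Bayes-optimally on all but polynomially many steps, provided that its planner is accurate in the true environment and its posterior converges. Read literally, the statement is false: both conditions can hold exactly while the agent cycles forever. We give one short proof of two corrected forms. The first adds one update to the algorithm and needs no condition on the planner. The second leaves the algorithm unchanged and moves the planner condition to the belief-states that the agent visits. The proof rests on a single observation. The agent's overestimate of its current value is bounded, and between discoveries every mistake raises it in expectation.

## 1 Introduction

A reinforcement-learning agent must weigh reward now against information that may pay off later. Given a prior over environments, this is a planning problem whose states include the agent's beliefs. The problem is usually too large to solve, so one asks how much is lost by planning on a limited budget.

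Asmuth and Littman (2011, Section 5.1.1) answer this question for **BFS3**, which plans with **FSSS**. Their theorem is informal and has two conditions:

1. With its given budget, **FSSS** probably estimates values accurately in the true environment.
2. After $N$ examples of a state-action pair, the posterior is probably accurate about that pair.

The conclusion is that, with high probability, only polynomially many actions fall noticeably short of Bayes-optimal.

Their argument appeals to the general PAC-MDP theorem. The proof of that theorem builds an auxiliary "known" MDP, truncates the horizon, and counts attempts to escape the known region. To apply it, one needs an inflated estimate to lead the agent to something it can learn. An inflated estimate does show that something unknown lies in the search tree, but the agent replans at every step and may never try it.

For this reason **we do not prove the statement verbatim; Section 6 refutes it.** We will prove its conclusion, for general priors and an explicit polynomial sampling width, after either of two corrections. One proof covers both. It uses no auxiliary MDP, simulation lemma, or escape event, and its only outside tools are the inequalities of Hoeffding and Ville.

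## 2 Background

As in the source theorem, there are $S$ states, $A$ actions and a discount $\gamma<1$, and the rewards $R(s,a)$ and terminal states are known. We rescale rewards to $[0,1-\gamma]$, so that values lie between $V_{\min}=0$ and $V_{\max}=1$. Terminal states are absorbing and have known values. The true MDP $m_0$, with transition function $T_0$, is drawn from a prior $\phi$. We write $\|\cdot\|$ for total variation distance and $x_+$ for $\max\{x,0\}$.

A *belief-state* $b=\langle s,h\rangle$ consists of a state and a history of transitions. In the *belief-MDP*, action $a$ draws $s'$ from

$$P_h(s,a)=E_{M\sim\phi|h}[T_M(s,a)]$$

and adds $(s,a,s')$ to $h$. Its optimal values $V^*$ and $Q^*$ are the Bayes-optimal values. That is, $V^*(\langle s,h\rangle)$ is the best expected return from $s$ in an unknown $M\sim\phi|h$.

The agent retains only the first $N$ examples of each pair, after which the pair is *known*. At step $n$ it holds the belief-state $b_n=\langle s_n,h_n\rangle$ and takes action $a_n$. Following the source, we judge this action at the belief-state the agent holds. The step is a *mistake* if

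$$\Delta_n=V^*(b_n)-Q^*(b_n,a_n)>\epsilon .$$

We use two classical facts.

- **Hoeffding's inequality.** An average of $C$ independent $[0,1]$-valued variables exceeds its mean by more than $x$ with probability at most $e^{-2Cx^2}$. The same bound holds for the lower tail.
- **Ville's inequality.** A nonnegative supermartingale that starts at or below $z$ ever exceeds $z/\delta$ with probability at most $\delta$.

## 3 Related Work

**Sparse Sampling** (Kearns et al., 1999) plans in a tree with $C$ sampled successors per action. Lemma 1 below is a one-sided form of its error recursion, taken in expectation.

**Forward Search Sparse Sampling** (Walsh et al., 2010), or **FSSS**, explores such a tree by $t$ rollouts of depth $d$. We use the version printed by Asmuth and Littman. Each node has an upper bound, initially $1$. A terminal node receives its exact value when a rollout reaches it. Any other node above depth $d$ draws its samples when first reached. Rollouts choose actions greedily by upper bound, and then perform Bellman backups along their paths. Each call starts a fresh tree and returns the upper bound at its root.

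**Bayesian FSSS** (Asmuth & Littman, 2011), or **BFS3**, is the subject of this paper. Its authors defer a formal proof to Rutgers report DCS-tr-687. We have not been able to consult that report or Asmuth's later dissertation, and the statements there may carry further hypotheses. Our counterexample concerns the published statement.

**Bayesian Exploration Bonus** (Kolter & Ng, 2009) has an earlier guarantee of this type for Dirichlet priors, and its analysis also stops updating well-sampled pairs. **Best Of Sampled Set** (Asmuth et al., 2009) measures the accuracy of a posterior by its concentration around the truth, as we will.

**Real-Time Dynamic Programming** (Barto et al., 1995), or **RTDP**, avoids cycles by storing backed-up values, following Korf (1990). Our added update is the thresholded form of this idea due to Strehl et al. (2006a; 2006b), which is the closest earlier work. Proposition 1 of Strehl et al. (2006a) is the general PAC-MDP theorem mentioned above. Efroni et al. (2020) analyze episodic **RTDP** with exact lookahead through a bounded process, the sum of the stored values. We instead track the overestimate at the current belief-state alone. We clip that overestimate, a device related to the clipped surpluses of Simchowitz and Jamieson (2019).

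## 4 Capped BFS3

A *simulated successor* of $(\langle s,h\rangle,a)$ is obtained by drawing $s'\sim P_h(s,a)$ and forming the belief-state that the agent would then hold. In particular, $h$ is unchanged if $(s,a)$ is known. We write $\mathrm{FSSS}(b)\in[0,1]$ for the output of a search of the belief-MDP from $b$.

Algorithm 1 gives every belief-state a *cap* $B(b)$, initially $1$, and uses a tolerance $\eta$.

> **Input:** belief-state $b=\langle s,h\rangle$
>
> 1. If $b$ is marked solved, return $\pi(b)$.
> 2. For each action $a$, draw simulated successors $b'_1,\dots,b'_C$ and set
> $$q(a)\leftarrow R(s,a)+\frac{\gamma}{C}\sum_i\min\{\mathrm{FSSS}(b'_i),\,B(b'_i)\}.$$
> 3. Set $\pi(b)\leftarrow\operatorname{argmax}_a q(a)$ and mark $b$ solved.
> 4. If $\max_a q(a)<B(b)-\eta$, set $B(b)\leftarrow\max_a q(a)$ and erase all solved marks.
> 5. Return $\pi(b)$.
>
> **Algorithm 1: Capped BFS3**

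Without line 4, the caps stay at $1$ and the algorithm is **BFS3**. With or without it, a step makes $O(tdA^2C^2)$ oracle queries. We write $q_n$ for the estimates behind the action $a_n$, whether they were computed at step $n$ or when $b_n$ was last solved.

## 5 Near Bayes-optimal behavior

### 5.1 Proof of near Bayes-optimality

#### 5.1.1 Theorem statement

Fix $\epsilon,\delta\in(0,1)$ and any $t,d\ge1$. Set

$$\eta=\frac{(1-\gamma)\epsilon}{20},\qquad J=NSA+\frac{(NSA+1)S}{\eta},$$

and choose

$$C\ge\frac1{\eta^2}\max\left\{\frac1{(1-\gamma)^2},\ \ln\frac{2SA(J+1)}{\delta}\right\}.$$

The source's second condition takes the following form. Section 5.2 shows that this form excludes no prior.

**Condition 2.** With probability at least $1-\delta$, for every step $n$ and every pair $(s,a)$ known in $h_n$,

$$E_{M\sim\phi|h_n}\|T_M(s,a)-T_0(s,a)\|\le\eta. \tag{1}$$

The next condition is needed only for the unmodified algorithm. It asks that, wherever the agent stands, the estimate of **FSSS** be either not much too high or confirmed by the agent's own lookahead.

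**Condition 1′.** With probability at least $1-\delta$, for every step $n$,

$$E[\mathrm{FSSS}(b_n)]\le\max\{V^*(b_n)+\epsilon/4,\ q_n(a_n)+\eta\}, \tag{2}$$

where the expectation is over the search alone.

**Theorem.** *Assume Condition 2.*

*(a) With probability at least $1-3\delta$, **Capped BFS3** makes at most $\frac4\epsilon\left(J+\ln\frac2\delta\right)$ mistakes in its whole lifetime.*

*(b) If Condition 1′ also holds, then with probability at least $1-4\delta$, unmodified **BFS3** makes at most $\frac4\epsilon\left(NSA+\ln\frac2\delta\right)$ mistakes in its whole lifetime.*

#### 5.1.2 Proof

We begin by showing that **FSSS** is nearly optimistic on any budget, and that forgetting nearly preserves the Bellman equation.

**Lemma 1.** *For every $b$, $E\,(V^*(b)-\mathrm{FSSS}(b))_+\le\eta$.*

*Proof.* Draw in advance the samples that each node would use if it were expanded. Let $Z_l(b)=V^*(b)$ if $l=d$ or $b$ is terminal. Otherwise, let $b'_1,\dots,b'_C$ be the samples at depth $l$ for a Bayes-optimal action $a^*$ at $b$, and let

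$$Z_l(b)=R(s,a^*)+\frac\gamma C\sum_i Z_{l+1}(b'_i).$$

The upper bound of $b$ at depth $l$ starts at $1\ge Z_l(b)$, and every update preserves this inequality. Hence $\mathrm{FSSS}(b)\ge Z_0(b)$.

Let $e_l=\sup_b E|Z_l(b)-V^*(b)|$. Deeper samples are independent of the $b'_i$, so replacing each $Z_{l+1}(b'_i)$ by $V^*(b'_i)$ changes $Z_l(b)$ by at most $\gamma e_{l+1}$ in expected absolute value. The resulting variable has mean $V^*(b)$ and variance at most $1/C$. Thus $e_l\le C^{-1/2}+\gamma e_{l+1}$. Since $e_d=0$, we get $e_0\le C^{-1/2}/(1-\gamma)\le\eta$. ∎

**Lemma 2.** *Let $b=\langle s,h\rangle$, and suppose (1) holds for the pairs known in $h$. Then these pairs satisfy $\|P_h-T_0\|\le\eta$. Moreover, for any action $a$ with simulated successor $b'$,*

$$|Q^*(b,a)-R(s,a)-\gamma E\,V^*(b')|\le2\eta .$$

*Proof.* The first claim follows from convexity. For an unknown pair, the second is the Bellman equation. For a known pair, consider a player who is shown $s'$ and then acts from $s'$ in a hidden MDP $M\sim\phi|h$. If $s'\sim T_M(s,a)$, the best expected return is the continuation value in $Q^*(b,a)$. If $s'\sim P_h(s,a)$ independently of $M$, it is $E\,V^*(b')$. The two laws of $(M,s')$ are at distance $E_M\|T_M(s,a)-P_h(s,a)\|\le2\eta$, and returns lie in $[0,1]$. ∎

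We now prove both parts of the theorem together. Put $c=\epsilon/4$, so that $\gamma c+5\eta=c$. Let $B_n$ denote the caps at the start of step $n$, and define

$$W_n(b)=E\min\{\mathrm{FSSS}(b),B_n(b)\},$$

with the expectation over the search alone.

**First, discoveries are few and samples are accurate.** Call a step a *discovery* if it tries an unknown pair or lowers a cap. Unknown pairs are tried at most $NSA$ times. The agent therefore occupies at most $(NSA+1)S$ belief-states, and the cap of each is lowered at most $1/\eta$ times. So there are at most $J$ discoveries in case (a), and at most $NSA$ in case (b).

Between discoveries, each state is solved at most once, so line 2 runs at most $S(J+1)$ times. Apply Hoeffding's inequality to each run, conditionally on the past. With probability at least $1-\delta$, for all $n$ and $a$,

$$|q_n(a)-R(s_n,a)-\gamma E\,W_n(b')|\le\eta, \tag{3}$$

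where $b'$ is a simulated successor of $(b_n,a)$. Stored decisions are covered, because no solved mark survives a change of caps.

Call step $n$ *good* if (1) and (3) hold at that step and, in case (b), so does (2). All steps are good except with probability $2\delta$ in case (a) and $3\delta$ in case (b). At a good step, Lemma 2 gives

$$\big|\,q_n(a)-Q^*(b_n,a)-\gamma E[W_n(b')-V^*(b')]\,\big|\le3\eta. \tag{4}$$

**Second, the agent is optimistic.** If steps $1,\dots,n$ are good, then

$$q_n(a_n)\ge V^*(b_n)-c+\eta. \tag{5}$$

Indeed, each cap is either $1$ or an earlier value $q_i(a_i)$ at the same belief-state. By induction, $B_n\ge V^*-c+\eta$ everywhere, and Lemma 1 then gives $W_n\ge V^*-c$. Applying (4) to a Bayes-optimal action yields $q_n(a_n)\ge V^*(b_n)-\gamma c-3\eta$, which implies (5).

**Third, mistakes raise the overestimate.** Define

$$X_n(b)=(W_n(b)-V^*(b)-c)_+\in[0,1],\qquad \xi_n=X_n(b_n).$$

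Let $I_n$ and $D_n$ indicate that step $n$ is a mistake and a discovery, respectively. Let $E_n$ denote expectation given $m_0$ and everything that happens before $s_{n+1}$ is drawn. We claim that if steps $1,\dots,n$ are good and $D_n=0$, then

$$E_n\,\xi_{n+1}\ge\xi_n+\tfrac\epsilon2 I_n. \tag{6}$$

Put $u=q_n(a_n)+\eta-V^*(b_n)-c$. Then $\xi_n\le u_+$. In case (a), this holds because the test in line 4 failed, so that $W_n(b_n)\le B_n(b_n)\le q_n(a_n)+\eta$. In case (b), it is (2).

Since $D_n=0$, the pair $(s_n,a_n)$ is known and $X_{n+1}=X_n$. By Lemma 2, the laws of the simulated and real successors are within $\eta$ of each other. Therefore

$$E[W_n(b')-V^*(b')]\le c+E\,X_n(b')\le c+\eta+E_n\,\xi_{n+1}.$$

Substituting into (4) gives

$$q_n(a_n)\le V^*(b_n)-\Delta_n+\gamma c+4\eta+E_n\,\xi_{n+1},$$

that is, $E_n\,\xi_{n+1}\ge u+\Delta_n$. As $\xi_{n+1}$ and $\Delta_n$ are nonnegative, $E_n\,\xi_{n+1}\ge u_+$. Finally, (5) gives $u\ge-\epsilon/2$, so at a mistake $u+\Delta_n\ge u_++\epsilon/2$. This proves (6).

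**Last, a bounded quantity cannot keep rising.** Let $Y_n=2-\xi_n\in[1,2]$. If steps $1,\dots,n$ are good, then

$$E_nY_{n+1}\le Y_n\exp(D_n-\epsilon I_n/4).$$

When $D_n=0$, this holds because (6) bounds the left side by $Y_n(1-\epsilon I_n/4)$. When $D_n=1$, the right side is at least $e^{3/4}>2$. Hence

$$Y_n\exp\sum_{i<n}\left(\tfrac\epsilon4I_i-D_i\right),$$

stopped at the first step that is not good, is a nonnegative supermartingale starting at or below $2$. By Ville's inequality, it never exceeds $2/\delta$, except with probability $\delta$. If it never does and all steps are good, then $Y_n\ge1$ gives

$$\sum_i I_i\le\frac4\epsilon\left(\sum_iD_i+\ln\frac2\delta\right).$$

The bounds on the number of discoveries now give (a) and (b). ∎

One may also read the source as forgetting examples inside the search, with $V^*$ and $Q^*$ the optimal values of that forgetful belief-MDP. The proof applies to this reading too. The second claim of Lemma 2 is then the Bellman equation, and (1) can be weakened to $\|P_{h_n}(s,a)-T_0(s,a)\|\le\eta$.

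### 5.2 The posterior condition

The following observation is not needed for the theorem. It shows that part (a) applies to every prior with a polynomial $N$.

**Proposition 1.** *Let $\rho=2^Se^{-2N\eta^2/9}$. Condition 2 holds whenever $4SA(N+1)^{SA}\rho\le\eta\delta$, and hence for some $N=\tilde O(SA/\eta^2)$.*

*Proof.* Draw the first $N$ outcomes of each pair in advance, and let $\hat T(s,a)$ be their empirical distribution. Call $M$ *far at $(s,a)$* if $\|T_M(s,a)-\hat T(s,a)\|>\eta/3$. By Hoeffding's inequality, applied to every set of states, $m_0$ is far at a given pair with probability at most $\rho$.

Fix how many outcomes of each pair are revealed, with all $N$ revealed for $(s,a)$. The posterior mass of the models far at $(s,a)$ has expectation at most $\rho$, so it exceeds $\eta/3$ with probability at most $3\rho/\eta$. If it does not, and $m_0$ is not far, then (1) follows from the triangle inequality. A union bound over the $SA$ pairs and the at most $(N+1)^{SA}$ choices of counts covers every history the agent can retain. ∎

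## 6 A counterexample

We now show that some correction is necessary. As in the source, **BFS3** runs **FSSS** with a budget that suffices in the true MDP.

**Proposition 2.** *Let $d\ge6$, $t>4d$ and $N\ge1$. There is a prior with the following properties.*

1. *For every $C$, **FSSS** returns the exact value of every state in every MDP of the prior's support.*
2. *The posterior of a pair is exact after one example.*
3. *With probability tending to $1$ as $C\to\infty$, **BFS3** makes infinitely many mistakes for $\epsilon=1/10$.*

*Proof.* Let $\gamma=3/4$. The nonterminal states are the start state $x$, a state $y$, and traps $z_1,\dots,z_{4t}$.

| State | Action | Reward | Next state |
|---|---|---|---|
| $x$ | quit | $1/4$ | terminal |
| $x$ | go | $0$ | $y$ |
| $y$ | back | $0$ | $x$ |
| $y$ | try | $0$ | $z_j$ |
| any trap | either of two | $0$ | terminal |

There are three terminal states, one for *quit* and one for each action at a trap. The only unknown is the index $j$, which is uniform under the prior, so the second property is immediate. At every history, the optimal values of $x$, $y$ and the traps are $1/4$, $3/16$ and $0$. The action *go* loses $1/4-9/64>1/10$, so it is a mistake.

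In each possible true MDP, transitions are deterministic and the search graph is a tree with at most four nodes per level. Upper bounds are therefore valid and never increase. Since $t>4d$, some rollout reaches no new node. At that moment, the root's bound equals the discounted reward along the rollout, plus $\gamma^d$ if the rollout ends at a nonterminal node. A rollout with such an ending starts at $x$ or $y$ and earns nothing, which would give the invalid bound $\gamma^d<3/16$. So the root's bound is an achievable return, and it is exact. This proves the first property.

Now consider a search of the belief-MDP from $y$, before the agent has ever taken *try*. The root's $C$ samples for *try* are uniform over the traps. Except with probability $4te^{-C/(8t^2)}$, no trap receives more than $C/(2t)$ of them. The rollouts enter at most $t$ of these children, so at least half of the samples keep the bound $1$, and the search returns at least $\gamma/2$. When this happens in all $C$ searches for *go*, the agent at $x$ finds

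$$q(\text{go})\ge\gamma^2/2=9/32>1/4=q(\text{quit}).$$

When the agent stands at $y$, each sampled trap receives a search of its own, which returns $0$. Every search from $x$ returns at least $1/4$. Hence

$$q(\text{try})=0<3/16\le q(\text{back}).$$

The agent thus alternates between *go* and *back*. In doing so it holds at most $N+1$ distinct belief-states at $x$, and it solves each only once. It therefore alternates forever, except with probability at most $4t(N+1)Ce^{-C/(8t^2)}$. ∎

## 7 Concluding Remarks

An optimistic planner with a fixed budget can find a state attractive from one step away and unattractive on arrival. **BFS3** keeps no record of the lower estimate, so it can repeat the trip forever, however well its planner performs in the true MDP. Condition 1′ assumes that this does not happen, while the cap prevents it by recording the lower estimate.

Under either correction, the mistake bound comes from inequality (6). An optimistic agent chooses a poor action only when it expects to arrive somewhere that it overrates by even more. Because that overestimate is bounded, each discovery can pay for only $O(1/\epsilon)$ mistakes.
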